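\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\xx{{\bf x}}
\def\uu{{\bf u}}
\def\zz{{\bf z}}
\def\bb{{\bf b}}
\def\cc{{\bf c}}
\def\bs{{\bf s}}
\def\bt{{\bf t}}
\def\bzero{{\bf 0}}
\def\bbeta{{\boldsymbol\beta}}
\def\btheta{{\boldsymbol\theta}}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Oracle property of censored broken adaptive ridge rank regression\\ via a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broken adaptive ridge (BAR) estimator is the limit of a sequence of ridge fits, each weighted by the inverse squares of the preceding coefficients. \citet{seon26} stated its oracle property for induced-smoothing rank regression in the accelerated failure time model. Because the weights on the null coefficients diverge, the standard proof of such results analyzes the null and informative coefficients separately and then joins the two analyses by a limiting argument. We give a shorter proof. An elementary identity shows that the full BAR update is a contraction, even at points with zero coordinates. Convergence, uniqueness and exact sparsity then follow from one application of Banach's fixed point theorem, and asymptotic normality follows from the fixed point equation. The argument also gives a geometric rate of convergence for the iterations. The required facts about the unpenalized rank score are proved as well.
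\end{abstract}

\section{Introduction}
\label{sec1}

A penalized regression estimator has the oracle property if it sets the null coefficients to zero with probability tending to one, and estimates the others as accurately as if the true model were known \citep{fan01}. The broken adaptive ridge (BAR) method attains this property in an unusual way \citep{frommlet16,dai18}. It repeatedly solves a ridge problem whose weights are the inverse squares of the current coefficients, and zeros typically appear only in the limit. Its theory must therefore control infinitely many iterations, along which some of the weights diverge.

The oracle property of BAR was established for linear models by \citet{dai18}. It was extended to the Cox model by \citet{kawa20}, to generalized linear models by \citet{li21}, and to the accelerated failure time (AFT) model with synthetic responses by \citet{sun22}. In a different direction, \citet{cubadda26} used the BAR fixed point equations to obtain error bounds in high-dimensional autoregressions. Our subject is the main theorem of \citet[Theorem~1]{seon26}. It is the oracle property of the IS-BAR estimator, which combines BAR with the induced smoothing (IS) of the Gehan rank loss \citep{brown07,johnson09}.

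The proofs of the BAR oracle property known to us follow the plan of \citet{dai18}; see, for example, the appendices of \citet{kawa20} and \citet{sun22}. First, estimates on the blocks of a partitioned matrix show that the iterates stay near the truth and that their null part shrinks at every step. Second, the update of the reduced model, which contains only the informative covariates, is shown to be a contraction. Third, the full update is shown to approach the reduced update as the null part vanishes. Fourth, a recursion with a vanishing error term shows that the informative part of the iterates converges to the reduced fixed point. The theorem of \citet{seon26} is formulated in the notation of this plan. Its proof is in a supplement that was not available to us, so our comparison is with the proofs just cited.

In this paper, we replace these four steps by the observation that the full update is itself a contraction. The diverging weights cause no difficulty, because they can be collected into a square that has a favorable sign and is discarded. Sparsity then needs no estimate of its own. The limit does not depend on the starting value, so we may start at the true parameter, and a coordinate that starts at zero stays at zero.

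The ingredients are classical. The use of Banach's theorem for the reduced model comes from the BAR literature above. So does the device of multiplying the stationarity equation by the inverse weights \citep[equation (A.45) of the arXiv version]{kawa20}. Localizing a minimizer by convexity is standard \citep{hjort93}, and the algebraic identity we use is the discrete Picone identity from analysis on graphs \citep[see][]{amghibech08}. Its application to BAR, and the resulting contraction property of the full update, appear to be new.

Section~\ref{sec2} defines the estimator and states the theorem, noting where the original statement needs interpretation. Section~\ref{sec3} records some consequences of the argument. Complete proofs are in the Supplementary Materials at the end of the paper.

\section{Statistical Model}
\label{sec2}

\subsection{Induced smoothing of the Gehan loss}

Let $(T_i,C_i,\xx_i)$, $i=1,\ldots,n$, be independent copies of a failure time, a censoring time and a covariate vector of fixed dimension $p$. The AFT model is
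$$
\log T_i=\xx_i^T\bbeta_0+\varepsilon_i ,
$$
where $\varepsilon_i$ is independent of $\xx_i$ and has distribution function $F_0$, and $C_i$ is independent of $T_i$ given $\xx_i$. We observe $O_i=(\tilde T_i,\delta_i,\xx_i)$, with $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=I(T_i<C_i)$. In terms of the residuals $e_i(\bbeta)=\log\tilde T_i-\xx_i^T\bbeta$, put
$$
\ell_{ij}(\bbeta)=\delta_i\max\{e_j(\bbeta)-e_i(\bbeta),0\},\qquad
h_{ij}(\bbeta)=\delta_i(\xx_i-\xx_j)I\{e_i(\bbeta)<e_j(\bbeta)\}.
$$
The Gehan loss $\tilde L_n=n^{-2}\sum_{i,j}\ell_{ij}$ is convex and Lipschitz, with gradient $\tilde S_n=n^{-2}\sum_{i,j}h_{ij}$ almost everywhere.

Take a nonrandom positive definite matrix $\Sigma$ with $\|\Sigma\|=O(n^{-1})$, and let $\zz\sim N(\bzero,I_p)$ be independent of the data. The smoothed loss and score are
\begin{equation}\label{eq:smooth}
L_n(\bbeta)=E_\zz\tilde L_n(\bbeta+\Sigma^{1/2}\zz),\qquad
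S_n(\bbeta)=E_\zz\tilde S_n(\bbeta+\Sigma^{1/2}\zz).
\end{equation}
Thus $L_n$ is smooth and convex, with gradient $S_n$. We write $A_n$ for its Hessian and $S_{n,j}$ for the $j$th coordinate of $S_n$. The unpenalized IS estimator $\tilde\bbeta$ is the root of $S_n$.

Explicitly, smoothing replaces the indicator in $h_{ij}$ by $\Phi[\{e_j(\bbeta)-e_i(\bbeta)\}/r_{ij}]$, where $\Phi$ is the standard normal distribution function and $r_{ij}^2=(\xx_i-\xx_j)^T\Sigma(\xx_i-\xx_j)$. The closed forms printed in \citet{seon26} have the opposite sign inside $\Phi$; we follow their definition of $S_n$ as the expectation in \eqref{eq:smooth}.

\subsection{The broken adaptive ridge iteration}

For a tuning parameter $\lambda>0$, let $\mu=\lambda/n$. The BAR update is
\begin{equation}\label{eq:update}
\eta(\bb)=\argmin_{\btheta\in\mathbb B}\Big\{L_n(\btheta)+\frac\mu2\sum_{j=1}^p\theta_j^2/b_j^2\Big\},
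\end{equation}
where $\mathbb B\subset\re^p$ is the parameter space. If $b_j=0$, the $j$th penalty term is read as the constraint $\theta_j=0$. The IS-BAR estimator is $\hat\bbeta=\lim_{k\to\infty}\hat\bbeta^{(k)}$, where $\hat\bbeta^{(0)}=\tilde\bbeta$ and $\hat\bbeta^{(k)}=\eta(\hat\bbeta^{(k-1)})$.

\begin{remark}
The factor $\lambda/n$ is the one used in the coordinate updates of \citet{seon26}, and it agrees with the scaling in the earlier BAR literature. Their displayed objective puts $\lambda$ itself next to the averaged loss $L_n$, which cannot be intended. A nonzero coordinate of a solution $\bb\in\mathbb B$ of the fixed point equation would then satisfy $\lambda=|b_jS_{n,j}(\bb)|$. Under the conditions below, the right side is bounded while $\lambda\to\infty$.
\end{remark}

\subsection{Asymptotic results}
\label{ss:theory}

Let $S_0(\bbeta)=Eh_{12}(\bbeta)$ be the limiting score. We keep the numbering of the conditions in \citet{seon26}.

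\begin{description}
\item[\rm (A1)] The covariates are bounded, $\mathbb B$ is compact, and $\bbeta_0$ is an interior point of $\mathbb B$.
\item[\rm (A2)] $F_0$ has a density.
\item[\rm (A3)] The censoring time has a bounded density.
\item[\rm (A4)] The asymptotic slope matrix $A$, that is, the derivative of $S_0$ at $\bbeta_0$, exists and is nonsingular. There are a constant $C_1$ and a neighborhood of $\bbeta_0$ such that, with probability tending to one, the eigenvalues of $A_n(\bbeta)$ lie in $[1/C_1,C_1]$ throughout that neighborhood.
\item[\rm (A5)] $\lambda\to\infty$ and $\lambda/n^{1/2}\to0$.
\end{description}

The original (A2) places further requirements on $F_0$. We use neither these nor (A3). The original (A4) does not specify the range of $\bbeta$, and we need only a neighborhood of $\bbeta_0$. That $\bbeta_0$ is interior is implicit in the original, since a normal limit can fail on the boundary.

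The following facts concern only the unpenalized score. They belong to the classical theory of rank regression \citep{tsiatis90,ying93,johnson09}, on which \citet{seon26} also rely. A direct proof is given in Section~\ref{sup2}.

\begin{lemma}\label{lem:score}
Under (A1)--(A4), $A$ is symmetric and positive definite, and $n^{1/2}S_n(\bbeta_0)\to_d N(\bzero,\Gamma)$, where $\Gamma=\var[E\{h_{12}(\bbeta_0)+h_{21}(\bbeta_0)\mid O_1\}]$. Moreover, for every $M<\infty$,
\begin{equation}\label{eq:linear}
\sup_{\|\uu\|\le M}\big\|n^{1/2}\{S_n(\bbeta_0+n^{-1/2}\uu)-S_n(\bbeta_0)\}-A\uu\big\|\to_p0 .
\end{equation}
\end{lemma}

Write $\bbeta_0=(\bbeta_{10},\bzero)$, where all $q$ coordinates of $\bbeta_{10}$ are nonzero, and partition other vectors in the same way. Let $A_1$ and $\Gamma_1$ be the leading $q\times q$ blocks of $A$ and $\Gamma$, and let $S_{n1}(\btheta_1)$ consist of the first $q$ coordinates of $S_n(\btheta_1,\bzero)$. For $\bb_1\in\re^q$ with no zero coordinate, the reduced update $f(\bb_1)$ is the solution $\btheta_1$ of
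\begin{equation}\label{eq:reduced}
S_{n1}(\btheta_1)+\mu\,\mathrm{diag}(b_1^{-2},\ldots,b_q^{-2})\,\btheta_1=\bzero .
\end{equation}
There is exactly one solution, because the left side is the gradient of a strongly convex function. Finally, fix any $\tau$ with $0<\tau<\min_{j\le q}|\beta_{0j}|$, however small, and define the closed sets
$$
W_1=\{\bb_1\in\re^q:|b_j|\ge\tau\text{ for all }j\le q\},\qquad W=W_1\times\re^{p-q}.
$$

\begin{theorem}\label{thm1}
Suppose that (A1)--(A5) hold.
\begin{enumerate}[label=(\alph*)]
\item With probability tending to one, the iterates $\hat\bbeta^{(k)}$ are uniquely defined and converge to a limit $\hat\bbeta=(\hat\bbeta_1,\hat\bbeta_2)$, where $\hat\bbeta_2=\bzero$ and $\hat\bbeta_1$ is the unique fixed point of $f$ in $W_1$. On the same event, every starting value in $W$ leads to this limit.
\item $n^{1/2}(\hat\bbeta_1-\bbeta_{10})\to_d N(\bzero,A_1^{-1}\Gamma_1A_1^{-1})$.
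\end{enumerate}
\end{theorem}

Theorem~\ref{thm1} is the oracle property of \citet{seon26}, together with the assertion about starting values. The proof, in Section~\ref{sup1}, shows that $\eta$ is a contraction of $W$. Its Lipschitz constant is at most a constant times the size of the score divided by $\mu^{1/2}$. The score is of order $n^{-1/2}$ on $\eta(W)$, so the Lipschitz constant is $O_p(\lambda^{-1/2})$.

\begin{remark}
The original statement does not name the set on which the fixed point is unique, but some restriction is necessary. Let $q=1$ and $\beta_{10}>0$. The fixed points of $f$ are then the roots of $bS_{n1}(b)+\mu$. This function is positive at $b=0$. For a small fixed $\rho>0$, (A4) and Lemma~\ref{lem:score} give $S_{n1}(\beta_{10}-\rho)\le-\rho/C_1+o_p(1)$. Hence, with probability tending to one, $f$ has a second fixed point in $(0,\beta_{10}-\rho)$. By Theorem~\ref{thm1}, this point tends to zero in probability.
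\end{remark}

\section{Conclusions}
\label{sec3}

The oracle property of the IS-BAR estimator follows from a single contraction inequality, and the proof gives somewhat more than the theorem states. The iterations converge geometrically, with ratio $O_p(\lambda^{-1/2})$ under (A5). Part (a) uses only $\lambda\to\infty$ and $\lambda/n\to0$; the stronger requirement $\lambda/n^{1/2}\to0$ serves to remove the bias in part (b). The contraction inequality, Lemma~\ref{lem:contract} below, is deterministic and has no explicit dependence on $p$. It applies without change to any smooth convex loss whose curvature is bounded above and below near the true parameter.

As in \citet{seon26}, the theorem concerns the exact iteration \eqref{eq:update}. Their coordinate descent implementation and their separate result on the grouping effect are not treated here.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
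\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of the oracle property}
\label{sup1}

Fix a closed ball $U$, with center $\bbeta_0$ and radius $\rho>0$, that lies in $\mathbb B\cap W$ and in the neighborhood of (A4). Integrating $A_n$ along segments shows that, with probability tending to one, all $\btheta,\btheta'\in U$ satisfy
\begin{equation}\label{eq:curv}
\begin{split}
\{S_n(\btheta)-S_n(\btheta')\}^T(\btheta-\btheta')&\ge C_1^{-1}\|\btheta-\btheta'\|^2,\\
\|S_n(\btheta)-S_n(\btheta')\|&\le C_1\|\btheta-\btheta'\|.
\end{split}
\end{equation}
Define
$$
d_n=\|S_n(\bbeta_0)\|+\mu\|\bbeta_0\|/\tau^2,\qquad
\kappa_n=(1+C_1^2)(C_1/\mu)^{1/2}d_n .
$$

\begin{lemma}\label{lem:contract}
Suppose that \eqref{eq:curv} holds and $C_1d_n<\rho$. Then $S_n$ has a unique root $\tilde\bbeta$, which lies in $U$. For all $\bb,\cc\in W$, the minimizer in \eqref{eq:update} exists and is unique, and
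\begin{align}
\|\eta(\bb)-\bbeta_0\|&\le C_1d_n,\label{eq:local}\\
\mu\,\eta_j(\bb)&=-b_j^2\,S_{n,j}\{\eta(\bb)\}\qquad(j=1,\ldots,p),\label{eq:stat}\\
\|\eta(\bb)-\eta(\cc)\|&\le\kappa_n\|\bb-\cc\|.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Problem \eqref{eq:update} is to minimize $Q(\btheta)=L_n(\btheta)+(\mu/2)\sum_{j:b_j\ne0}\theta_j^2/b_j^2$ over $\mathbb B\cap V$, where $V=\{\btheta:\theta_j=0\text{ whenever }b_j=0\}$. Since $|b_j|\ge\tau$ whenever $\beta_{0j}\ne0$, we have $\bbeta_0\in V$ and $\|\nabla Q(\bbeta_0)\|\le d_n$.

Let $\btheta$ minimize $Q$ over the compact convex set $U\cap V$, so that $\nabla Q(\btheta)^T(\btheta-\bbeta_0)\le0$. By \eqref{eq:curv} and the convexity of the penalty,
$$
C_1^{-1}\|\btheta-\bbeta_0\|^2\le\{\nabla Q(\btheta)-\nabla Q(\bbeta_0)\}^T(\btheta-\bbeta_0)\le d_n\|\btheta-\bbeta_0\|.
$$
Hence $\|\btheta-\bbeta_0\|\le C_1d_n<\rho$, and $\btheta$ is interior to $U$. As $Q$ is convex, and strictly convex on $U$, the point $\btheta$ is its unique minimizer on all of $V$. Since $\btheta\in\mathbb B$, this gives $\eta(\bb)=\btheta$ and \eqref{eq:local}. Equation \eqref{eq:stat} is the stationarity condition when $b_j\ne0$, and both of its sides vanish when $b_j=0$. The same argument with $Q=L_n$ and $V=\re^p$ proves the claim about $\tilde\bbeta$.

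To prove \eqref{eq:lip}, put $\bs=S_n\{\eta(\bb)\}$ and $\bt=S_n\{\eta(\cc)\}$. By \eqref{eq:stat},
\begin{align*}
\mu(s_j-t_j)\{\eta_j(\bb)-\eta_j(\cc)\}
&=-(s_j-t_j)(b_j^2s_j-c_j^2t_j)\\
&=s_jt_j(b_j-c_j)^2-(b_js_j-c_jt_j)^2 .
\end{align*}
The second equality is Picone's identity, and is checked by expanding both sides. Discard the last square, sum over $j$, and apply \eqref{eq:curv} on the left to obtain
$$
\mu C_1^{-1}\|\eta(\bb)-\eta(\cc)\|^2\le\|\bs\|\,\|\bt\|\,\|\bb-\cc\|^2 .
$$
By \eqref{eq:curv} and \eqref{eq:local}, both $\|\bs\|$ and $\|\bt\|$ are at most $\|S_n(\bbeta_0)\|+C_1^2d_n\le(1+C_1^2)d_n$. This proves \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
(a) Since $S_n(\bbeta_0)=O_p(n^{-1/2})$ by Lemma~\ref{lem:score},
$$
d_n=O_p(n^{-1/2}+\lambda/n),\qquad \kappa_n=O_p\{\lambda^{-1/2}+(\lambda/n)^{1/2}\}.
$$
Thus, with probability tending to one, Lemma~\ref{lem:contract} applies and $\kappa_n<1$. On this event $\eta$ maps the closed set $W$ into $U\subset W$ and is a contraction. By Banach's theorem, $\eta$ has exactly one fixed point $\hat\bbeta$ in $W$, and the iteration converges to it from every point of $W$, in particular from $\tilde\bbeta$.

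The iteration also converges to $\hat\bbeta$ from $\bbeta_0$. Along that sequence the last $p-q$ coordinates are always zero, by \eqref{eq:stat}. Therefore $\hat\bbeta_2=\bzero$.

For $\bb_1\in W_1$, comparing \eqref{eq:stat} with \eqref{eq:reduced} gives $\eta(\bb_1,\bzero)=(f(\bb_1),\bzero)$. Hence $f(\bb_1)=\bb_1$ if and only if $(\bb_1,\bzero)$ is a fixed point of $\eta$, that is, if and only if $\bb_1=\hat\bbeta_1$.

(b) Let $\hat\uu=n^{1/2}(\hat\bbeta-\bbeta_0)$. By \eqref{eq:local} and (A5), $\hat\uu=O_p(1)$. On the event in (a) we have $\hat\uu_2=\bzero$, and \eqref{eq:stat} gives
$$
n^{1/2}|S_{n,j}(\hat\bbeta)|=\frac{n^{1/2}\mu}{|\hat\beta_j|}\le\frac{\lambda}{\tau n^{1/2}}\to0\qquad(j\le q).
$$
The first $q$ coordinates of \eqref{eq:linear}, evaluated at $\hat\uu$, now yield $A_1\hat\uu_1=-n^{1/2}S_{n1}(\bbeta_{10})+o_p(1)$. By Lemma~\ref{lem:score}, the right side converges in distribution to $N(\bzero,\Gamma_1)$, and $A_1$ is symmetric and invertible. The result follows.
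\end{proof}

\subsection{Proof of the classical facts about the score}
\label{sup2}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
On $\{\delta_1=1\}$ we have $e_1(\bbeta)=\varepsilon_1-\xx_1^T(\bbeta-\bbeta_0)$, where $\varepsilon_1$ has a density and is independent of $(\xx_1,O_2)$. Hence $P\{\delta_1=1,e_1(\bbeta)=e_2(\bbeta)\}=0$ for every $\bbeta$. Since the covariates are bounded, dominated convergence shows that
$$
\omega(\bbeta)=E\|h_{12}(\bbeta)-h_{12}(\bbeta_0)\|^2\to0\quad\text{as }\bbeta\to\bbeta_0 ,
$$
and that $S_0$ is the gradient of the convex function $E\{\ell_{12}(\bbeta)-\ell_{12}(\bbeta_0)\}$. So $A$ is a nonsingular Hessian of a convex function, and is therefore symmetric and positive definite.

Let $G_i(t)=P(\log C_i-\xx_i^T\bbeta_0>t\mid\xx_i)$. Given $\xx_1$ and $\xx_2$, the event $\{\delta_1=1,e_1(\bbeta_0)<e_2(\bbeta_0)\}$ has probability $\int G_1G_2(1-F_0)\,dF_0$. This is symmetric in the two subjects, whereas $\xx_1-\xx_2$ is antisymmetric, so $S_0(\bbeta_0)=\bzero$. The central limit theorem of \citet{hoeffding48} states that, for a symmetric square-integrable kernel $k$ with mean zero,
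$$
n^{1/2}\binom n2^{-1}\sum_{i<j}k(O_i,O_j)\to_d N\big(\bzero,\,4\var[E\{k(O_1,O_2)\mid O_1\}]\big).
$$
With $k(O_1,O_2)=\{h_{12}(\bbeta_0)+h_{21}(\bbeta_0)\}/2$, it gives $Z_n=n^{1/2}\tilde S_n(\bbeta_0)\to_d N(\bzero,\Gamma)$.

Next, put $R_n(\uu)=n^{1/2}\tilde S_n(\bbeta_0+n^{-1/2}\uu)-Z_n-A\uu$. Each ordered pair $(i,j)$ shares an index with at most $4n$ ordered pairs, and terms with disjoint indices are independent. Hence the covariance matrix of $\tilde S_n(\bbeta)-\tilde S_n(\bbeta_0)$ has trace at most $4\omega(\bbeta)/n$, and
$$
E\|R_n(\uu)\|\le\big\|(1-n^{-1})n^{1/2}S_0(\bbeta_0+n^{-1/2}\uu)-A\uu\big\|+2\,\omega(\bbeta_0+n^{-1/2}\uu)^{1/2}.
$$
The right side tends to zero uniformly on bounded sets of $\uu$. It is also at most $K(1+\|\uu\|)$ for a constant $K$, because $\omega$ and $S_0$ are bounded, and $S_0$ vanishes and is differentiable at $\bbeta_0$. By \eqref{eq:smooth} and $E\zz=\bzero$,
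\begin{equation}\label{eq:avg}
n^{1/2}S_n(\bbeta_0+n^{-1/2}\uu)-Z_n-A\uu=E_\zz R_n\{\uu+(n\Sigma)^{1/2}\zz\}.
\end{equation}
Since $n\Sigma$ is bounded, Fubini's theorem and dominated convergence show that \eqref{eq:avg} tends to zero in mean for each $\uu$. Taking $\uu=\bzero$ gives $n^{1/2}S_n(\bbeta_0)=Z_n+o_p(1)$, and hence the normal limit.

Finally, by (A4), with probability tending to one the left side of \eqref{eq:avg} is Lipschitz on $\{\|\uu\|\le M\}$ with constant $C_1+\|A\|$. Convergence in probability on every finite net of this ball therefore implies uniform convergence in probability on the ball, which proves \eqref{eq:linear}.
\end{proof}

\end{document}
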